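# On Extracting Latent Models from End-to-End Predictors Under Unknown Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-instance partial label learning, $M$ independent instances come with one weak label, computed from their hidden labels by a transition $\sigma$. We show that the latent classifier can be extracted from a black-box predictor of the weak label, even when $\sigma$ is unknown and the predictor is usually wrong. The predictor only has to beat, by a margin $\eta$, a baseline given by the noise stability of $\sigma$.

First, for every $\sigma$, a polynomial-time algorithm turns such a predictor into features on which linear probes recover the hidden labels. The baseline in this result is exactly optimal. Second, our main result uses no labeled data at all to produce about $M/\eta^2$ candidate feature spaces, each of dimension at most the number of classes. It loses only a factor that depends on the number of classes, and it runs in polynomial time whenever $\sigma$ can be computed in one pass with logarithmic memory. A number of gold labels logarithmic in $M/\eta$ then yields a classifier. Third, for two classes and any fixed target error, quasi-polynomial time suffices for every $\sigma$.

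## 1 Introduction

A learner sees instances $x_1,\dots,x_M$ and a weak label $s=\sigma(y_1,\dots,y_M)$, where the gold labels $y_i$ are hidden. It wants a classifier for single instances. Wang, Tsamoura and Roth [19] named this problem *multi-instance partial label learning* (PLL) and asked what can be guaranteed when the transition $\sigma$ is unknown.

Their answer requires an unambiguous space of transitions and a lower bound on the per-class accuracy of every candidate classifier. It bounds the classification risk by the $M$-th root of the partial risk. Their experiments also find that training through the symbolic component scales poorly, already at $M=4$.

An alternative is to ignore the structure and train an *end-to-end* model that maps $(x_1,\dots,x_M)$ directly to $s$. One of the main objections in [19] is that the latent classifier is then lost. We show that it can be recovered.

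**Example 1 (CHECKSUM-$M$).** The instances are images of digits, and $s=\sum_i\alpha_iy_i \bmod 11$ for unknown nonzero residues $\alpha_i$. We are handed a network that outputs $s$ with probability $1/11+\gamma$, where $\gamma$ may be as small as $M^{-100}$. Its architecture and its mistakes are arbitrary. By Corollary 2, polynomially many calls to the network give a digit classifier with risk $O(\log(1/\gamma)/M)+\epsilon$. For fixed $\epsilon$, only $O(\log(M/\gamma))$ gold labels are used, and only to choose among candidates.

The obvious method would fix $M-1$ images and vary the last one. In Example 1 the resulting output can be almost pure noise. Nor is it clear how to combine many such outputs, since we know neither $\sigma$ nor the labels of the fixed images. This raises two questions. *How good must an end-to-end model be before it has to contain the latent classifier? Can that classifier be found efficiently?*

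**Contributions.**

- We find the exact threshold, for every transition and every label distribution. Above it, a polynomial-time algorithm extracts features that linearly separate the labels; see Section 3.
- We extract a short list of candidates without any labeled data, in polynomial time for every unknown transition of polynomial width; see Section 4. This is the main result.
- For two classes, we remove the width condition at quasi-polynomial cost; see Section 5.

The algorithms never evaluate, invert or search for $\sigma$. We assume neither realizability nor deterministic labels. Complete proofs are given in the appendix.

## 2 Preliminaries

**Classifiers.** Let $(X,Y)\sim\mathcal D$ take values in $\mathcal X\times\mathcal Y$, where $|\mathcal Y|=c\ge2$ and $p_a=\mathbb P(Y=a)>0$ for every $a$. A bag $(\mathbf X,\mathbf Y)$ consists of $M$ independent draws. The risk of a classifier is $\mathcal R^{01}(f)=\mathbb P(f(X)\ne Y)$. Throughout, $\eta,\epsilon,\delta\in(0,1/2]$ and $\theta\in(0,1]$.

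**Function spaces.** We work in the real space $L^2(\mathcal D)$, whose $M$-th tensor power is $L^2(\mathcal D^M)$. Let $V$ be the $c$-dimensional subspace of functions of $y$. A *feature space* is a finite-dimensional subspace of functions of $x$. We write $P_U$ for the orthogonal projection onto $U$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Hilbert–Schmidt norm.

**Models and targets.** A *model* is a measurable function $h:\mathcal X^M\to[-1,1]$. A *target* is a function $H\in V^{\otimes M}$ of the hidden labels with $\|H\|\le1$. Their correlation is $\langle h,H\rangle=\mathbb E[h(\mathbf X)H(\mathbf Y)]$. For a predictor $\hat s:\mathcal X^M\to\mathcal S$ of $\sigma:\mathcal Y^M\to\mathcal S$, we will take $h=\chi\circ\hat s$ and $H=\chi\circ\sigma$ for a score $\chi:\mathcal S\to[-1,1]$.

**Stability.** For labels $a\ne b$, put
$$\mu_{ab}=\frac{p_ap_b}{p_a+p_b},\qquad e_{ab}(y)=\sqrt{\mu_{ab}}\left(\frac{\mathbb 1\{y=a\}}{p_a}-\frac{\mathbb 1\{y=b\}}{p_b}\right).$$
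Then $\|e_{ab}\|=1$, and $\langle v,e_{ab}\rangle=\sqrt{\mu_{ab}}\,(v(a)-v(b))$ for $v\in V$.

**Definition 1 (Stability).** Form $\mathbf Y'$ from $\mathbf Y$ as follows. Independently at each position holding $a$ or $b$, with probability $\theta$, redraw the label from the law of $Y$ given $Y\in\{a,b\}$. Define
$$\mathrm{Stab}^{ab}_\theta(H)=\mathbb E[H(\mathbf Y)H(\mathbf Y')],\qquad \mathrm{Col}^{ab}_\theta(\sigma)=\mathbb P(\sigma(\mathbf Y)=\sigma(\mathbf Y')).$$

Averaging over $\{a,b\}$ is the projection $I-e_{ab}e_{ab}^*$ on $V$. Hence
$$\mathrm{Stab}^{ab}_\theta(H)=\langle H,(I-\theta e_{ab}e_{ab}^*)^{\otimes M}H\rangle. \tag{1}$$
This quantity lies in $[0,1]$. It is a nonnegative combination of powers of $1-\theta$, so it is convex in $\theta$. Also, $\mathrm{Col}^{ab}_\theta(\sigma)=\sum_s\mathrm{Stab}^{ab}_\theta(\mathbb 1\{\sigma=s\})$. Convexity therefore gives
$$\mathrm{Col}^{ab}_\theta(\sigma)\le1-\theta\nu,\qquad\text{where }\nu:=\min_{a\ne b}\big(1-\mathrm{Col}^{ab}_1(\sigma)\big). \tag{2}$$

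**Definition 2 (Separation).** A feature space $U$ *$\theta$-separates* $(a,b)$ if there are $u\in U$ and $v\in V$ with $v(a)-v(b)=1$ and $\|u-v\|^2<\theta\mu_{ab}$.

The *pair error* of $g:\mathcal X\to\{a,b\}$ is $\mathbb P(Y\in\{a,b\},\,g(X)\ne Y)$. By Markov's inequality, thresholding $u$ at $v(b)+1/2$ has pair error at most $4\theta\mu_{ab}\le\theta(p_a+p_b)$.

Given one rule for each pair, *voting* outputs the label that wins all its comparisons, and a fixed label if there is none. Its risk is at most the sum of the pair errors. Thus $\theta$-separation of all pairs gives risk at most $(c-1)\theta$.

**Running time.** We count calls to the model, draws of instances, and real arithmetic operations. Diagonalizing a symmetric matrix is charged a polynomial in its dimension.

## 3 Extracting Features Under an Arbitrary Transition

**Problem setting.** The algorithm knows $M$, $c$ and a margin $\eta$. It may draw unlabeled instances and evaluate $h$. It is not given $H$ or the label distribution.

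### 3.1 What a Model with Poor Features Can Achieve

We first bound the correlation of any model built on features that confuse two labels.

**Lemma 1.** *If $U$ does not $\theta$-separate $(a,b)$, then $P_VP_UP_V\preceq I-\theta e_{ab}e_{ab}^*$ on $V$. Consequently, $\|P_U^{\otimes M}H\|^2\le\mathrm{Stab}^{ab}_\theta(H)$ for every target $H$.*

Lemma 1 already has a consequence for the modular predictors of [19].

**Proposition 1.** *Let $f$ be any classifier and $\sigma'$ any transition, with partial risk $\mathcal R_{\mathsf P}=\mathbb P(\sigma'(f(X_1),\dots,f(X_M))\ne\sigma(\mathbf Y))$. If $\nu>0$, then*
$$\min_{\psi:\mathcal Y\to\mathcal Y}\mathcal R^{01}(\psi\circ f)\le 2(c-1)\,\mathcal R_{\mathsf P}/\nu .$$

**Remark.** Theorem 5 of [19] gives a bound of order $\mathcal R_{\mathsf P}^{1/M}$. Proposition 1 is linear, and it places no condition on $f$ or $\sigma'$. In exchange, it allows labels to be renamed and depends on their distribution through $\nu$. For $c=2$, $\nu$ is the probability that two independent bags have different weak labels.

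### 3.2 The Exact Threshold

By Lemma 1, a model in $U^{\otimes M}$ with non-separating $U$ has correlation at most $\|h\|\sqrt{\mathrm{Stab}^{ab}_\theta(H)}$. Any black box that exceeds this value reveals separating features.

**Theorem 1 (Features under any transition).**

*(a) An algorithm running in time $\mathrm{poly}(M,c,1/\eta)$ outputs a feature space $U$ with the following property, with probability at least $0.9$. For every target $H$, pair $(a,b)$ and $\theta$ such that*
$$\langle h,H\rangle\ge\|h\|\sqrt{\mathrm{Stab}^{ab}_\theta(H)}+\eta, \tag{3}$$
*the space $U$ $\theta$-separates $(a,b)$.*

*(b) Suppose the algorithm succeeds and (3) holds for all pairs. Then a classifier with risk at most $(c-1)\theta+\epsilon$ can be found with probability $1-\delta$, using time and gold labels polynomial in $M,c,1/\eta,1/\epsilon$ and $\log(1/\delta)$.*

*(c) The threshold cannot be lowered. For every label distribution, target with $|H|\le1$, pair $(a,b)$ and $\theta$, there are $\mathcal D$ and $h$ with $\langle h,H\rangle=\|h\|\sqrt{\mathrm{Stab}^{ab}_\theta(H)}$ for which no feature space $\theta$-separates $(a,b)$.*

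The features are restrictions of $h$ in which all positions but one are filled with random instances. There are polynomially many of them, so part (b) uses polynomially many gold labels. Guessing those labels would take exponential time. The next section removes the need for them.

## 4 Extracting Classifiers Under a Transition of Bounded Width

**Problem setting.** The algorithm has the same access as in Section 3, and also knows an upper bound $w$ on the following quantity. It must output a short list of feature spaces of dimension at most $c$.

**Definition 3 (Width).** A target $H$ has width at most $w$ if, for every $1\le i<M$, the matrix with entries $H(\mathbf y_{\le i},\mathbf y_{>i})$ has rank at most $w$. A transition has width at most $w$ if $\chi\circ\sigma$ does for every score $\chi$.

**Example 2.** Suppose a program computes $\sigma$ by reading the labels from left to right with at most $w$ states. Its update rule may depend on the position. Each matrix above has at most $w$ distinct rows, so the width is at most $w$. In particular:

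- weighted sums modulo $q$ have width at most $q$;
- sums with integer weights of magnitude at most $W$ have width at most $cMW$;
- symmetric transitions have width at most $(M+1)^{c-1}$.

### 4.1 Extraction Without Labeled Data

Let $\kappa=1/(140c^4)$.

**Theorem 2 (Extraction without labels).** *An algorithm running in time $\mathrm{poly}(M,c,w,1/\eta,\log(1/\delta))$ outputs $O(M\eta^{-2}\log(c/\delta))$ feature spaces, each of dimension at most $c$. It uses only unlabeled instances and calls to $h$.*

*Fix any target $H$ of width at most $w$ and any numbers $\theta_{ab}\in(0,1]$. With probability at least $1-\delta$, every pair satisfying*
$$\langle h,H\rangle\ge\|h\|\sqrt{\mathrm{Stab}^{ab}_{\kappa\theta_{ab}}(H)}+\eta \tag{4}$$
*is $\theta_{ab}$-separated by some space on the list.*

By Theorem 1(c), the separation level is optimal up to the factor $1/\kappa$. The width affects only the running time, and not the length of the list.

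The algorithm uses the following construction. Let $\rho$ be a positive semidefinite matrix of trace one on $\mathbb R^D$, where $c+1$ divides $D$. Take an orthonormal eigenbasis $u_1,\dots,u_D$ in order of decreasing eigenvalue, and cut it into consecutive blocks of size $c+1$. Let $\mathcal O(\rho)$ consist of the vectors
$$\frac{u_j}{\sqrt{2c+1}}\quad(\text{all }j),\qquad\frac{u_j\pm u_l}{\sqrt{2c+1}}\quad(j<l\text{ in the same block}).$$
Each index lies in $c$ pairs, so $\sum_{o\in\mathcal O(\rho)}oo^\top=I$. Let $E(\rho)=\mathrm{span}(u_1,\dots,u_c)$.

**Algorithm.**

1. Compute the features of Theorem 1, represented by a linear map $\Phi:\mathbb R^D\to L^2(\mathcal D)$.
2. Compress $(\Phi^*)^{\otimes M}h$ into a unit tensor $Z\in(\mathbb R^D)^{\otimes M}$ with a description of polynomial size.
3. Run the following *walk* $O(\eta^{-2})$ times, starting from $Z$ each time. Flatten the current tensor into a matrix $C$ whose rows are indexed by its first position, and set $\rho=CC^\top/\|C\|_F^2$. Output $\Phi E(\rho)$. Draw $o\in\mathcal O(\rho)$ with probability $o^\top\rho o$, and contract the first position with $o$. Continue until no position is left.

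The analysis rests on an inequality that does not depend on $D$.

**Lemma 2.** *Let $R$ be a linear map of rank at most $c$ from $\mathbb R^D$ to a Hilbert space. Then*
$$\Big(\sum_{o\in\mathcal O(\rho)}\sqrt{o^\top\rho o}\;\|Ro\|\Big)^2\le(1-\kappa)\|R\|_F^2+\kappa\|RP_{E(\rho)}\|_F^2 .$$

*Proof sketch of Theorem 2.* Steps 1 and 2 nearly preserve the correlation with every target of width $w$. Contract $H$ alongside $Z$ during the walk. Whatever the earlier outcomes, what remains of $H$ has rank at most $c$ at the next position, because it sees that position only through its label.

If the space output there does not separate $(a,b)$, Lemmas 1 and 2 show that the step costs as much correlation as noise of rate $\kappa\theta_{ab}$ at that position. Walks that never output a separating space thus contribute at most the baseline in (4). The other walks must supply the margin, which forces their probability to be $\Omega(\eta^2)$.

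**Remark.** A list is unavoidable. The model may be an average of accurate models for several unrelated labelings of $\mathcal X$. The algorithm then has the same input whichever labeling is the true one.

### 4.2 From the List to a Classifier

A small directly labeled sample is used in [19] to justify their bounded risk assumption. Here such a sample chooses from the list and names the labels. In this subsection $c$ is a constant.

**Corollary 1.** *Let $\sigma$ have width at most $w$, and let $\hat s$ be any predictor. For each pair, let $\theta_{ab}\in(0,1]$ either equal $1$ or satisfy*
$$\mathbb P(\hat s(\mathbf X)=\sigma(\mathbf Y))\ge\sqrt{\mathrm{Col}^{ab}_{\kappa\theta_{ab}}(\sigma)}+\eta .$$
*Using calls to $\hat s$, unlabeled instances and $O(\epsilon^{-1}\log(M/\eta\epsilon\delta))$ gold labels, one can find, with probability $1-\delta$, a classifier with*
$$\mathcal R^{01}(f)\le16\sum_{a<b}\theta_{ab}\mu_{ab}+\epsilon . \tag{5}$$
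*The time is polynomial in $M,w,1/\eta,1/\epsilon,\log|\mathcal S|$ and $\log(1/\delta)$.*

**Corollary 2.** *In each case below, $\sigma$ is unknown and $\mathcal Y=\{0,\dots,c-1\}$. With probability $1-\delta$, one can extract a classifier with the stated risk.*

- **(WEIGHTED-SUM)** *Let $\sigma=\sum_i\alpha_iy_i$ with nonzero integers $|\alpha_i|\le W$. Accuracy at least $\gamma$ gives risk $O(1/(\gamma^4M))+\epsilon$.*
- **(CHECKSUM)** *Let $\sigma=\sum_i\alpha_iy_i\bmod q$, with $q\ge c$ prime and every $\alpha_i\not\equiv0$. Accuracy at least $1/q+\gamma$ gives risk $O(q^2\log(4/\gamma)/M)+\epsilon$.*
- **(Accurate predictors)** *Let $\sigma$ have width at most $w$ and $\nu>0$. Accuracy at least $1-\gamma\ge 1/2$ gives risk $O(\gamma/\nu)+\epsilon$.*

*The time is polynomial in $M,1/\gamma,1/\epsilon,\log|\mathcal S|,\log(1/\delta)$ and, respectively, $W$, $q$ or $w$. The number of gold labels is $O(\epsilon^{-1}\log(M/\gamma\epsilon\delta))$, with $Mq$ in place of $M$ for CHECKSUM.*

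**Remark.** The first two bounds hold uniformly over all $\mathcal D$, and they improve as $M$ grows. Predicting the weak label of a longer bag is harder, so a model that does it must know more about each instance.

## 5 Extracting Classifiers Under a Transition of Unbounded Width

**Problem setting.** We now take $c=2$ and allow any target. The algorithm is given $\theta$ in place of $w$.

**Theorem 3.** *Let $c=2$. An algorithm using only unlabeled instances and calls to $h$ runs in time $(M/\eta)^{O(\log(M/\eta)/\theta)}\cdot\mathrm{polylog}(1/\delta)$ and outputs $O(M^6\eta^{-4}\log(1/\delta))$ feature spaces of dimension at most two. For any target satisfying (4) with $\theta_{ab}=\theta$, one of them $\theta$-separates the two labels with probability at least $1-\delta$.*

The list still has polynomial length, so logarithmically many gold labels again suffice for any fixed $\epsilon$.

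## 6 Related Work

**Multi-instance PLL and neuro-symbolic learning.** The setting and the question of unknown transitions come from [19]. Later work gives learnability criteria for a known knowledge base [11, 17]. Other work studies reasoning shortcuts, in which a modular predictor fits the weak labels with unintended concepts [4, 13]. These analyses concern predictors with an explicit concept layer. Our predictor is an arbitrary function and may be far from optimal.

**Hardness amplification.** The closest antecedent of Theorem 1 is O'Donnell's theorem [14], which relates the hardness of $\sigma\circ f$ to the noise stability of an arbitrary Boolean $\sigma$. Its reduction is non-uniform, taking advice that depends on $f$. The role of noise stability is due to that work, and the use of restrictions of the predictor is standard in this literature. Lemma 1 is a tensorization argument in the style of Witsenhausen [20].

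Reductions with little advice are list decoders. Impagliazzo, Jaiswal, Kabanets and Wigderson [12] gave such decoders for direct products and XOR. For $c=q=2$, Corollary 2 recovers their error rate of $O(\log(1/\gamma)/M)$. Decoders have also been built for particular monotone codes [7, 18] and for high-rate codes [9], and related ideas appear in boosting [3, 16]. Each of these decoders is designed for an encoding fixed in advance. Theorem 2 gives one decoder for all transitions of polynomial width, without being told the transition, and its guarantee adapts to the stability of each.

**Tensor methods.** Step 2 adapts tensor-train truncation [15] and matrix product state tomography [8]. Bakshi et al. [1, Theorem 1.5] showed that the latter works agnostically, given copies of a quantum state. We carry it out with evaluations of a bounded function. Conditioning on random outcomes, as in Step 3, is the idea behind correlation rounding [2] and de Finetti theorems under local measurements [6]. To our knowledge, the construction $\mathcal O(\rho)$, Lemma 2 and the induction that links them to noise stability are new.

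## 7 Conclusions

An end-to-end model that beats the noise stability baseline contains the latent classifier, and the classifier can be recovered without knowing the transition. Latent learning therefore reduces to end-to-end learning, often with only slight accuracy required.

The results are reductions: they do not supply the end-to-end model. They rely on independence within a bag, and we have not optimized the polynomials or $\kappa$. We have not obtained polynomial-time extraction without labels for transitions of superpolynomial width, and we leave that question open.

# Appendix

Appendices A, B and C prove the results of Sections 3, 4 and 5, respectively. When a pair is fixed, we write $e=e_{ab}$.

A *flattening* of a tensor is the operator obtained by splitting its positions into two groups. For flattenings $C,C'$ along the same split, the duality of the operator and trace norms gives
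$$|\langle C,C'\rangle|\le\|C\|\,\sqrt{\operatorname{rank}C'}\,\|C'\|_F. \tag{6}$$

## A Proofs for Section 3

**Proof of Lemma 1.** If $v\in V$ has $v(a)-v(b)=1$, then
$$\|v\|^2-\|P_Uv\|^2=\|v-P_Uv\|^2\ge\theta\mu_{ab}=\theta\langle v,e\rangle^2 .$$
By scaling, the inequality between the outer terms holds whenever $v(a)\ne v(b)$. It is trivial when $v(a)=v(b)$. This proves the first claim.

Tensor powers preserve the order between positive semidefinite operators. Since $\|P_U^{\otimes M}H\|^2=\langle H,(P_VP_UP_V)^{\otimes M}H\rangle$, the second claim follows from (1). ∎

**Proof of Proposition 1.** Let $U$ be the space of functions of $f(x)$. Put $H_s=\mathbb 1\{\sigma(\mathbf Y)=s\}$ and $h_s=\mathbb 1\{\sigma'(f(X_1),\dots,f(X_M))=s\}\in U^{\otimes M}$. If $U$ does not $\theta$-separate $(a,b)$, then Lemma 1 and (2) give
$$2\mathcal R_{\mathsf P}=\sum_s\|H_s-h_s\|^2\ge\sum_s\big(\|H_s\|^2-\|P_U^{\otimes M}H_s\|^2\big)\ge1-\mathrm{Col}^{ab}_\theta(\sigma)\ge\theta\nu .$$
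So $U$ $\theta$-separates all pairs whenever $2\mathcal R_{\mathsf P}/\nu<\theta\le1$. Voting then gives a function of $f$ with risk at most $(c-1)\theta$. Let $\theta$ decrease to $2\mathcal R_{\mathsf P}/\nu$. If that number is at least one, the claim is trivial. ∎

The next lemma constructs the features. A map $\Phi:\mathbb R^D\to L^2(\mathcal D)$ is described by a computable function $\phi:\mathcal X\to\mathbb R^D$, through $(\Phi\beta)(x)=\langle\beta,\phi(x)\rangle$.

**Lemma 3.** *Let $\zeta\in(0,1)$. In time $\mathrm{poly}(M,c,1/\zeta)$ one can compute $\Phi$ such that the following hold with probability at least $0.9$, for a number $B=\mathrm{poly}(M,c,1/\zeta)$:*

1. *$\|\Phi\|^2\le1-1/B$, and $\|\phi(x)\|^2\le B$ for all $x$.*
2. *$|\langle h,H\rangle-\langle h,(\Phi\Phi^*)^{\otimes M}H\rangle|\le\zeta$ for every target $H$.*

*Proof.* Set $\lambda=\zeta^2/(2cM^2)$ and $n=\lceil20M/\lambda^2\rceil$. For $z\in\mathcal X^{M-1}$, let $h_{i,z}(x)$ be the value of $h$ with $x$ at position $i$ and $z$ elsewhere. Put $K_i=\mathbb E_z[h_{i,z}h_{i,z}^*]$ and $K=\sum_iK_i$. If $C_i$ is the flattening of $h$ that splits position $i$ from the rest, then $K_i=C_iC_i^*$.

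Draw $n$ independent contexts $z$ for each $i$. Let $F$ be the map whose $D=Mn$ columns are the functions $h_{i,z}/\sqrt n$. By independence, $\mathbb E\|FF^*-K\|_F^2\le M/n$. Hence $\|FF^*-K\|\le\lambda$ with probability at least $0.95$.

The entries of $\Gamma=F^*F$ are expectations of bounded functions of $X$. With probability at least $0.95$, an empirical Gram matrix on polynomially many instances is within $\lambda/3$ of $\Gamma$ in operator norm. Adding $(\lambda/2)I$ to it gives a matrix $\hat\Gamma$ with
$$\Gamma+(\lambda/6)I\preceq\hat\Gamma\preceq\Gamma+\lambda I .$$
Define $\Phi=F\hat\Gamma^{-1/2}$ and $B=7M/\lambda$. At any $x$, the squared values of the columns of $F$ sum to at most $M$. Hence $\|\phi(x)\|^2\le6M/\lambda$ and $\|\Gamma\|\le M$. It follows that $\hat\Gamma\succeq(1+\lambda/(6M))\Gamma$, which proves the first claim.

Let $A=\Phi\Phi^*$, so that $0\preceq A\preceq I$. Then
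$$F^*(I-A)^2F\preceq F^*(I-A)F=\Gamma-\Gamma\hat\Gamma^{-1}\Gamma\preceq\Gamma-\Gamma(\Gamma+\lambda I)^{-1}\Gamma\preceq\lambda I .$$
Since $K_i\preceq K\preceq FF^*+\lambda I$, we obtain $\|(I-A)C_i\|^2\le2\lambda$.

Now expand
$$I-A^{\otimes M}=\sum_{i=1}^MA^{\otimes(i-1)}\otimes(I-A)\otimes I^{\otimes(M-i)} .$$
The tensor $(A^{\otimes(i-1)}\otimes I^{\otimes(M-i+1)})H$ has norm at most one. Its $i$-th factor lies in $V$, so its flattening at position $i$ has rank at most $c$. By (6), each of the $M$ terms contributes at most $\sqrt{2\lambda c}=\zeta/M$ to the difference in the second claim. ∎

**Proof of Theorem 1.** (a) Apply Lemma 3 with $\zeta=\eta/2$. Let $U$ be the range of $\Phi$, and let $A=\Phi\Phi^*$. Suppose that $P_VAP_V\preceq I-\theta ee^*$ on $V$. Then
$$\|A^{\otimes M}H\|^2\le\langle H,A^{\otimes M}H\rangle\le\mathrm{Stab}^{ab}_\theta(H).$$
This gives $\langle h,H\rangle\le\|h\|\sqrt{\mathrm{Stab}^{ab}_\theta(H)}+\eta/2$, contrary to (3).

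Hence some $v\in V$ satisfies $\langle v,(I-A)v\rangle<\theta\langle v,e\rangle^2$. The left side is nonnegative, so $v(a)\ne v(b)$, and we may scale to $v(a)-v(b)=1$. With $u=Av\in U$,
$$\|u-v\|^2\le\langle v,(I-A)v\rangle<\theta\mu_{ab}.$$

(b) Since $I-A\succeq I/B$, this $v$ has $\|v\|^2\le B\mu_{ab}$. Thus $\|\Phi^*v\|^2\le B$ and $v(b)^2\le\|v\|^2/p_b\le B$. Consider the convex function
$$(\beta,t)\mapsto\mathbb E\big[\mathbb 1\{Y\in\{a,b\}\}\,(\langle\beta,\phi(X)\rangle-t-\mathbb 1\{Y=a\})^2\big]$$
on the set $\|\beta\|^2,t^2\le B$. At $(\Phi^*v,v(b))$ its value is below $\theta\mu_{ab}$.

The domain and the stochastic gradients are polynomially bounded. Projected stochastic gradient descent therefore comes within $\epsilon/(2c^2)$ of the minimum, with probability $1-\delta/c^2$, using polynomially many gold labels. Thresholding $\langle\beta,\phi\rangle-t$ at $1/2$ gives pair error at most $4\theta\mu_{ab}+2\epsilon/c^2$. Voting proves the claim.

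(c) Let $X=Y$, except that when $Y\in\{a,b\}$, the instance is replaced by a new symbol $\star$ with probability $\theta$. Let $U_0$ be the space of all functions of $x$. Direct computation gives $P_VP_{U_0}P_V=I-\theta ee^*$ on $V$. So every $v$ with $v(a)-v(b)=1$ is at squared distance exactly $\theta\mu_{ab}$ from $U_0$, and no feature space $\theta$-separates the pair. The model $h=\mathbb E[H\mid\mathbf X]=P_{U_0}^{\otimes M}H$ satisfies $\langle h,H\rangle=\|h\|^2=\mathrm{Stab}^{ab}_\theta(H)$. ∎

## B Proofs for Section 4

### B.1 Compression

Fix $\Phi$ with $\|\Phi\|\le1$, and add zero columns so that $c+1$ divides $D$. Write
$$T=(\Phi^*)^{\otimes M}h,\qquad\Psi=(\Phi^*)^{\otimes M}H .$$
A *tensor train* is a tensor with entries $Q_1^{j_1}\cdots Q_M^{j_M}t$, given by explicit matrices $Q_i^j$ and a column vector $t$. Each $Q_1^j$ has one row.

**Lemma 4.** *In time $\mathrm{poly}(M,D,w,1/\zeta)$ one can compute a tensor train $\tilde T$ such that the following hold with probability at least $0.9$. First, $\|\tilde T\|\le\|h\|+\zeta$. Second, $|\langle\tilde T-T,\Psi\rangle|\le2\zeta$ for every target of width at most $w$.*

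*Proof.* For $b\in(\mathbb R^D)^{\otimes i}$, write $\bar b=\Phi^{\otimes i}b$. Define $G_i$ by
$$\langle b,G_ib'\rangle=\mathbb E\big[\bar b(\mathbf x)\,\bar b'(\mathbf x')\,h(\mathbf x,\mathbf z)\,h(\mathbf x',\mathbf z)\big], \tag{7}$$
where $\mathbf x,\mathbf x'\in\mathcal X^i$ and $\mathbf z\in\mathcal X^{M-i}$ consist of independent instances.

Let $N_i$ be the flattening of $((\Phi^*)^{\otimes i}\otimes I)h$ that splits the first $i$ positions from the rest. Then $G_i=N_iN_i^*$, so $G_i\succeq0$ and $\operatorname{tr}G_i\le1$. The corresponding flattening of $T$ is $T_{(i)}=N_i\Phi^{\otimes(M-i)}$. Hence $T_{(i)}T_{(i)}^*\preceq G_i$.

*Construction.* Set $\tau=\zeta^2/(3wM^2)$ and $W_0=\mathbb R$. Suppose we have an orthonormal basis of $W_{i-1}\subseteq(\mathbb R^D)^{\otimes(i-1)}$, with $\dim W_{i-1}\le1/\tau$. Let $W_i^+=W_{i-1}\otimes\mathbb R^D$.

For unit $b,b'$, the random variable in (7) has second moment at most $\|\bar b\|^2\|\bar b'\|^2\le1$. Estimate the compression of $G_i$ to $W_i^+$ entrywise from $\lceil20MD^2/\tau^4\rceil$ fresh samples, and symmetrize. By Markov's inequality, the Frobenius error is at most $\tau$ except with probability $1/(20M)$.

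Let $W_i$ be spanned by the eigenvectors of the estimate with eigenvalue above $2\tau$. The quadratic form of $G_i$ exceeds $\tau$ on unit vectors of $W_i$, so $\dim W_i\le1/\tau$. The algorithm aborts if this dimension bound fails. On unit vectors of $W_i^+$ orthogonal to $W_i$, the form is at most $3\tau$.

Store the basis of $W_i$ as
$$b^i_l=\sum_{k,j}Q_i^j(k,l)\;b^{i-1}_k\otimes\mathbf e_j,$$
where $\mathbf e_j$ is the standard basis of $\mathbb R^D$. The values $\bar b^i_l(\mathbf x)$ are the entries of the row vector $\prod_{r\le i}\big(\sum_j\phi_j(x_r)Q_r^j\big)$. Each sample of (7) therefore takes polynomial time.

*Error.* Let $\Pi_i$ project onto $W_i\otimes(\mathbb R^D)^{\otimes(M-i)}$. These subspaces are nested, and $\Pi_0=I$. Split after position $i$. The flattening of $(\Pi_{i-1}-\Pi_i)T$ has operator norm at most $\sqrt{3\tau}$. That of $\Psi$ has rank at most $w$ and Frobenius norm at most one. By (6),
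$$|\langle T-\Pi_MT,\Psi\rangle|\le M\sqrt{3\tau w}=\zeta .$$

Finally, the coordinates of $\Pi_MT$ are $\mathbb E[\bar b^M_l(\mathbf X)h(\mathbf X)]$. There are at most $1/\tau$ of them, and each integrand has second moment at most one. Estimate them from $\lceil20/(\tau\zeta^2)\rceil$ samples, and let $t$ be the vector of estimates. With probability at least $0.95$, the resulting tensor train satisfies $\|\tilde T-\Pi_MT\|\le\zeta$. Both claims follow. ∎

### B.2 The Walk

**Proof of Lemma 2.** By scaling, assume $\|R\|_F=1$. Let $\beta=\sum_o\sqrt{o^\top\rho o}\,\|Ro\|$. Both $(o^\top\rho o)_o$ and $(\|Ro\|^2)_o$ sum to one, so $0\le\beta\le1$.

Let $\omega$ range over the unscaled vectors $u_j$ and $u_j\pm u_l$. Put $d(\omega)=\big|\|R\omega\|-\sqrt{\omega^\top\rho\omega}\big|$. Then
$$\Delta:=\sum_\omega d(\omega)^2=(2c+1)(2-2\beta)\le5c(1-\beta^2). \tag{8}$$

Write the eigenvalues of $\rho$ as $s_1^2\ge\dots\ge s_D^2$, with $s_j\ge0$. Fix a block. Let $s$ be its smallest $s_j$, and let $d$ be the largest $d(\omega)$ among its vectors. We claim that $s\le3cd$.

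Suppose not. Then $s>0$ and $x:=d/s<1/(3c)$. For $j$ in the block, put $r_j=Ru_j/s_j$, so that $\|r_j\|^2\ge(1-x)^2\ge1-2x$. For $j\ne l$ in the block, both norms $\|R(u_j\pm u_l)\|$ are within $d$ of
$$m=\sqrt{s_j^2+s_l^2}\le\sqrt2\,s_js_l/s .$$
By polarization,
$$4|\langle Ru_j,Ru_l\rangle|\le(m+d)^2-(m-d)^2=4md,$$
and so $|\langle r_j,r_l\rangle|\le\sqrt2\,x$. Since $(2+\sqrt2\,c)x\le3cx<1$, the Gram matrix of the $c+1$ vectors $r_j$ is strictly diagonally dominant. They are therefore linearly independent, which contradicts $\operatorname{rank}R\le c$. The claim follows.

The last index of block $k$ is $k(c+1)$. Its eigenvalue is at least each of the next $c$ eigenvalues. Summing the claim over blocks gives
$$\sum_{j>c}s_j^2\le(c+1)\sum_ks_{k(c+1)}^2\le9c^2(c+1)\Delta .$$
Using $\|Ru_j\|\le s_j+d(u_j)$, $c\ge2$ and (8), we conclude that
$$1-\|RP_{E(\rho)}\|_F^2=\sum_{j>c}\|Ru_j\|^2\le\big(18c^2(c+1)+2\big)\Delta\le28c^3\Delta\le140c^4(1-\beta^2).$$
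Rearranging proves the lemma. ∎

**Lemma 5.** *Let $Z\in(\mathbb R^D)^{\otimes M}$ be any unit tensor, and let $H$ be any target. Let $p$ be the probability that the walk from $Z$ outputs a space that $\theta$-separates $(a,b)$. Then*
$$\langle Z,\Psi\rangle\le\sqrt p+\sqrt{\mathrm{Stab}^{ab}_{\kappa\theta}(H)} .$$

*Proof.* For $\mathbf o=(o_1,\dots,o_i)$, let $Z_{\mathbf o}$ and $\Psi_{\mathbf o}$ be the results of contracting the first $i$ positions with these vectors. The sequences that the walk reaches with positive probability form a finite tree of depth $M$.

Let $\rho_{\mathbf o}$ be the matrix used at an internal node. Then
$$\|Z_{\mathbf oo}\|^2=\|Z_{\mathbf o}\|^2\;o^\top\rho_{\mathbf o}o,$$
so the walk reaches $\mathbf o$ with probability $\|Z_{\mathbf o}\|^2$. Apply $\sum_ooo^\top=I$ at every node, noting that omitted children have $Z_{\mathbf oo}=0$. This gives
$$\langle Z,\Psi\rangle=\sum_{\text{leaves }\boldsymbol\ell}Z_{\boldsymbol\ell}\Psi_{\boldsymbol\ell},\qquad\sum_{\text{leaves }\boldsymbol\ell}\Psi_{\boldsymbol\ell}^2\le\|\Psi\|^2\le1 .$$

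Call an internal node *good* if $\Phi E(\rho_{\mathbf o})$ $\theta$-separates $(a,b)$. Call a leaf *bad* if it has no good ancestor. By Cauchy–Schwarz, the leaves that are not bad contribute at most $\sqrt p$. It remains to bound the contribution of the bad leaves.

Let $J=(I-\kappa\theta ee^*)^{1/2}$, an operator on $V$. For a node $\mathbf o$ at depth $i$, define $H_{\mathbf o}\in V^{\otimes(M-i)}$ by
$$H_{\mathbf o}(\cdot)=\mathbb E\Big[H(Y_1,\dots,Y_i,\cdot)\prod_{r\le i}(\Phi o_r)(X_r)\Big].$$
We prove by induction from the leaves that
$$\sum_{\substack{\boldsymbol\ell\text{ a bad leaf}\\ \text{extending }\mathbf o}}|Z_{\boldsymbol\ell}\Psi_{\boldsymbol\ell}|\le\|Z_{\mathbf o}\|\;\|J^{\otimes(M-i)}H_{\mathbf o}\|. \tag{9}$$

At a leaf, $H_{\mathbf o}=\Psi_{\mathbf o}$, so (9) holds. At a good node, the left side is zero. Consider any other internal node, and write $\rho=\rho_{\mathbf o}$, $E=E(\rho)$ and $U=\Phi E$. Define a linear map on $V$ by
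$$Lv=J^{\otimes(M-i-1)}\,\mathbb E[v(Y)H_{\mathbf o}(Y,\cdot)],$$
and put $R=LP_V\Phi$. Then:

- $R$ has rank at most $c$, and $\|R\|_F\le\|L\|_F$;
- $Ro=J^{\otimes(M-i-1)}H_{\mathbf oo}$;
- $\|LJ\|_F=\|J^{\otimes(M-i)}H_{\mathbf o}\|$.

By the induction hypothesis, the left side of (9) is at most $\|Z_{\mathbf o}\|\sum_o\sqrt{o^\top\rho o}\,\|Ro\|$.

The operator $\Phi P_E\Phi^*$ is a positive semidefinite contraction with range $U$, so it is at most $P_U$. As the node is not good, Lemma 1 gives
$$\|RP_E\|_F^2\le\operatorname{tr}(LP_VP_UP_VL^*)\le\operatorname{tr}\big(L(I-\theta ee^*)L^*\big).$$
Lemma 2 now yields
$$\Big(\sum_o\sqrt{o^\top\rho o}\,\|Ro\|\Big)^2\le(1-\kappa)\operatorname{tr}(LL^*)+\kappa\operatorname{tr}\big(L(I-\theta ee^*)L^*\big)=\|LJ\|_F^2 .$$
This proves (9). At the root, its right side equals $\sqrt{\mathrm{Stab}^{ab}_{\kappa\theta}(H)}$ by (1). ∎

**Proof of Theorem 2.** Apply Lemmas 3 and 4 with $\zeta=\eta/8$, and suppose both succeed. Fix a pair satisfying (4), and write $S=\mathrm{Stab}^{ab}_{\kappa\theta_{ab}}(H)\le1$. Since $\langle T,\Psi\rangle=\langle h,(\Phi\Phi^*)^{\otimes M}H\rangle$,
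$$\langle\tilde T,\Psi\rangle\ge\|h\|\sqrt S+\eta-3\zeta\ge\|\tilde T\|\sqrt S+\eta/2 .$$
Thus $0<\|\tilde T\|\le2$, and $Z=\tilde T/\|\tilde T\|$ satisfies $\langle Z,\Psi\rangle\ge\sqrt S+\eta/4$. By Lemma 5, one walk succeeds with probability at least $\eta^2/16$.

Among $\lceil48/\eta^2\rceil$ walks, one succeeds with probability above $0.95$. The whole procedure therefore succeeds for this pair with probability above $3/4$. Repeat it $O(\log(c/\delta))$ times, discarding runs that abort or have $\tilde T=0$, and take a union bound over pairs. Each walk outputs $M$ spaces, which gives the stated length.

It remains to run a walk in polynomial time. Precompute
$$\Sigma_M=tt^\top,\qquad \Sigma_{i-1}=\sum_jQ_i^j\Sigma_i(Q_i^j)^\top .$$
At a node of depth $i$, maintain the row vector $g=\prod_{r\le i}\big(\sum_j(o_r)_jQ_r^j\big)$. Then $\rho_{\mathbf o}$ is the matrix with entries $gQ_{i+1}^j\Sigma_{i+1}(Q_{i+1}^{j'})^\top g^\top$, divided by its trace. All of these matrices have polynomial size. ∎

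### B.3 Proofs for Section 4.2

We use the following consequence of the Vapnik–Chervonenkis relative deviation bounds [5, Section 5.1]. For a family of events of VC dimension $d$, take $O((d\log(1/\epsilon')+\log(1/\delta'))/\epsilon')$ samples. With probability $1-\delta'$, every event in the family satisfies $\mathbb P\le2\hat{\mathbb P}+\epsilon'$ and $\hat{\mathbb P}\le2\mathbb P+\epsilon'$, where $\hat{\mathbb P}$ is its empirical frequency.

**Lemma 6.** *Let $c$ be constant. Suppose a list of $N\ge1$ feature spaces of dimension at most $c$ contains a $\theta_{ab}$-separating space for every pair with $\theta_{ab}<1$. Then $O(\epsilon^{-1}\log(N/\epsilon\delta))$ fresh gold labels and polynomial time suffice to achieve (5) with probability $1-\delta$.*

*Proof.* For each pair, consider all thresholds of functions in the listed spaces. One of them has pair error at most $4\theta_{ab}\mu_{ab}$. For $\theta_{ab}=1$ a constant rule suffices, since $\min(p_a,p_b)\le2\mu_{ab}$.

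Choose a rule with the least empirical pair error. On $m$ examples this takes time $Nm^{O(c)}$ after the features have been evaluated, by enumerating the halfspace dichotomies of $m$ points in $\mathbb R^c$.

For each space and pair, the error events have VC dimension at most $c+1$. Apply the deviation bounds with $\epsilon'=\epsilon/(2c^2)$ and $\delta'=\delta/(Nc^2)$. Each chosen rule then has pair error at most $16\theta_{ab}\mu_{ab}+3\epsilon'$. Voting gives (5). ∎

**Proof of Corollary 1.** Encode the weak labels as binary strings of equal length, and let $\chi(s)=(-1)^{\langle r,s\rangle}$ for a uniform string $r$. Then $\mathbb E_r[\chi(s)\chi(s')]=\mathbb 1\{s=s'\}$. Put $h=\chi\circ\hat s$ and $H=\chi\circ\sigma$, so that $\|h\|=1$.

The mean of $\langle h,H\rangle$ is the accuracy of $\hat s$, and the mean of $\mathrm{Stab}^{ab}_{\kappa\theta_{ab}}(H)$ is $\mathrm{Col}^{ab}_{\kappa\theta_{ab}}(\sigma)$. Fix a pair with $\theta_{ab}<1$. By Jensen's inequality, the variable
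$$\langle h,H\rangle-\sqrt{\mathrm{Stab}^{ab}_{\kappa\theta_{ab}}(H)}$$
has mean at least $\eta$. It is at most one, so it is at least $\eta/2$ with probability at least $\eta/2$.

Run Theorem 2, with margin $\eta/2$ and failure probability $1/2$, for $O(\eta^{-1}\log(c/\delta))$ independent strings $r$. With probability $1-\delta/2$, the union of the lists meets the hypothesis of Lemma 6. Apply that lemma with failure probability $\delta/2$. ∎

**Proof of Corollary 2.** Under the noise of Definition 1, each position independently changes from $a$ to $b$ with probability $\theta\mu_{ab}$, and from $b$ to $a$ with the same probability.

*WEIGHTED-SUM.* Condition on the set of changed positions, and let $k$ be its size. Then $\sigma(\mathbf Y)-\sigma(\mathbf Y')$ is a sum of $k$ nonzero numbers with independent uniform signs. By Erdős [10], such a sum vanishes with probability at most $\binom k{\lfloor k/2\rfloor}2^{-k}\le(k+1)^{-1/2}$.

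For binomial $k$ with parameters $M$ and $2\theta\mu_{ab}$, we have $\mathbb E[1/(k+1)]\le1/(2\theta\mu_{ab}M)$. Hence $\mathrm{Col}^{ab}_\theta(\sigma)\le(2\theta\mu_{ab}M)^{-1/2}$. Apply Corollary 1 with
$$\eta=\gamma/2,\qquad\theta_{ab}=\min\{1,\;8/(\kappa\gamma^4\mu_{ab}M)\}.$$

*CHECKSUM.* Write $s=\sigma(\mathbf Y)$. Orthogonality of characters gives
$$\sum_{r=1}^{q-1}\mathbb E\cos\big(2\pi r(\hat s-s)/q\big)=q\,\mathbb P(\hat s=s)-1\ge q\gamma .$$
So the term for some $r$ is at least $\gamma$. By the subtraction formula for cosines, one of the scores $\cos(2\pi rs/q)$ and $\sin(2\pi rs/q)$ gives $\langle h,H\rangle\ge\gamma/2$.

The stabilities of these two targets are nonnegative, and their sum is
$$\prod_{i=1}^M\Big(1-2\theta\mu_{ab}\big(1-\cos\tfrac{2\pi r\alpha_i(a-b)}q\big)\Big)\le\exp(-16\theta\mu_{ab}M/q^2).$$
Each factor is nonnegative because $\mu_{ab}\le1/4$. The inequality uses $r\alpha_i(a-b)\not\equiv0\pmod q$ and $1-\cos(2\pi/q)\ge8/q^2$. Take
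$$\theta_{ab}=\min\{1,\;q^2\log(4/\gamma)/(8\kappa\mu_{ab}M)\}.$$
Whenever $\theta_{ab}<1$, condition (4) holds with $\eta=\gamma/4$. Run Theorem 2 for all $2(q-1)$ scores and apply Lemma 6.

*Accurate predictors.* Take $\theta_{ab}=\min\{1,4\gamma/(\kappa\nu)\}$. If $\theta_{ab}<1$, then (2) gives $\sqrt{\mathrm{Col}^{ab}_{\kappa\theta_{ab}}(\sigma)}\le1-2\gamma$. Apply Corollary 1 with $\eta=\gamma$. ∎

## C Proofs for Section 5

**Proof of Theorem 3.** For $c=2$, the functions $1$ and $e$ form an orthonormal basis of $V$. Expand
$$H=\sum_{\Lambda\subseteq[M]}\hat H(\Lambda)\prod_{i\in \Lambda}e(y_i),\qquad\text{so that}\qquad\mathrm{Stab}^{ab}_{\kappa\theta}(H)=\sum_\Lambda(1-\kappa\theta)^{|\Lambda|}\hat H(\Lambda)^2 .$$
Set $\eta'=\eta/(4M)$ and $k=\lceil2\log(2/\eta')/(\kappa\theta)\rceil$. Then $(1-\kappa\theta)^{k/2}\le\eta'/2$. A target of degree at most $k$ has width at most $w=(M+1)^k$, since at most that many monomials occur on the left of any split.

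The algorithm makes two kinds of calls to Theorem 2, both with this $w$.

1. It calls Theorem 2 on $h$, with margin $\eta/2$ and failure probability $\delta$.
2. For each $i\in[M]$, it draws $O(\eta'^{-2}\log(1/\delta))$ independent suffixes of $M-i$ instances. It calls Theorem 2 on each resulting restriction of $h$ to the first $i$ positions, with margin $\eta'/2$ and failure probability $1/2$.

The running time and the total length of the lists are as stated.

For correctness, write $H=H_0+H_1+\dots+H_M$. Here $H_0$ collects the terms with $|\Lambda|<k$, and $H_i$ collects those in which the $k$-th smallest element of $\Lambda$ is $i$. Each part has norm at most one.

Suppose first that $\langle h,H_0\rangle\ge\langle h,H\rangle-\eta/2$. The stability of $H_0$ is at most that of $H$, so $H_0$ satisfies (4) with margin $\eta/2$. The first call then succeeds with probability $1-\delta$.

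Otherwise, $\langle h,H_i\rangle\ge2\eta'$ for some $i\ge1$. Let $z$ denote the last $M-i$ instances together with their hidden labels. Let $h_z$ and $H_{i,z}$ be the corresponding restrictions, and note that $h_z$ depends only on the instances in $z$. Define
$$\alpha(z)=\langle h_z,H_{i,z}\rangle/\|H_{i,z}\|\in[-1,1],$$
with $\alpha(z)=0$ when the denominator vanishes. By Cauchy–Schwarz,
$$2\eta'\le\mathbb E\big[\alpha(z)\|H_{i,z}\|\big]\le\sqrt{\mathbb E[\alpha(z)^2]} .$$
Hence $|\alpha(z)|\ge\eta'$ with probability at least $3\eta'^2$.

For such a $z$, one of $\pm H_{i,z}/\|H_{i,z}\|$ is a target on $i$ positions whose correlation with $h_z$ is at least $\eta'$. It is homogeneous of degree $k$. Its width is therefore at most $w$, and the square root of its stability is $(1-\kappa\theta)^{k/2}\le\eta'/2$. So it satisfies (4) with margin $\eta'/2$.

Each call of the second kind for this $i$ thus succeeds with probability at least $3\eta'^2/2$. These calls are independent, so at least one succeeds with probability $1-\delta$. ∎
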